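# A short proof that clustered segmentation is NP-hard

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In clustered segmentation, the dimensions of a sequence are divided into $c$ groups, and each group is cut into $k$ segments of its own. Gionis, Mannila and Terzi stated that minimizing the total variance of the segments is NP-hard, with $k$ and $c$ part of the input, and outlined a reduction from SET COVER. Their reduction uses several types of runs and a small perturbation to control where the boundaries fall.

In this paper we give a complete proof that needs neither device. We ask for one segment fewer than there are positions, so that a segmentation is just a choice of two neighbors to keep together. The cost of a solution then counts the uncovered elements. The proof also shows that the problem is hard for binary sequences, and that it is hard even to decide whether the optimal cost is zero.

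## 1. INTRODUCTION

A segmentation summarizes a sequence by cutting it into pieces on which the values vary little. When all dimensions of the sequence use the same cuts, an optimal segmentation can be found by dynamic programming [1]. Motivated by mobile-sensor and genomic data, Gionis, Mannila and Terzi [3] proposed to use several segmentations and to let each dimension take the one that suits it best. Their main theorem is that this *clustered segmentation* problem is NP-hard for the variance cost. A small example shows where the hardness comes from.

**Example 1.** Suppose that the four signals in Figure 1 must each be cut into three segments. There are only four positions, so a segmentation keeps one pair of neighbors together and isolates the other two positions. It fits a signal perfectly when the signal has equal values on that pair. The first pair thus serves the signals $\{1,2\}$, the second serves $\{2,3\}$, and the third serves $\{3,4\}$. Fitting all signals with two segmentations means covering $\{1,2,3,4\}$ with two of these three sets.

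```
         input          two clusters

s1      0 0 1 0         [0 0] [1] [0]
s2      0 0 0 1         [0 0] [0] [1]

s3      0 1 1 1         [0] [1] [1 1]
s4      0 1 0 0         [0] [1] [0 0]
```

Figure 1: A clustered segmentation of cost zero, corresponding to the cover $\{1,2\}\cup\{3,4\}$.

Every set system arises in this way, because at each step we are free to decide whether a signal repeats its value or changes it. Our contributions follow from this observation:

- We prove the theorem of [3] in full, in a few lines. The only outside result used is the NP-hardness of SET COVER.
- We show that it is NP-hard to decide whether cost zero can be achieved, even for binary sequences. Hence, with $k$ and $c$ in the input, no polynomial-time algorithm approximates the optimal cost within any factor unless P = NP.

Section 2 gives the definitions, reviews earlier work, and states the results. Section 3 compares the two reductions, and Section 4 concludes. The complete proofs are in the Appendix.

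## 2. DESCRIPTION OF THE PROBLEM

We use the notation of [3]. A $d$-dimensional sequence $S$ of length $n$ consists of *dimensions* $s_1,\ldots,s_d$, where $s_i[u]$ is the value of $s_i$ at position $u\in\{1,\ldots,n\}$. A *$k$-segmentation* $\sigma$ divides the positions into $k$ nonempty intervals $\sigma[1],\ldots,\sigma[k]$. We write $s_i|\sigma[t]$ for the values of $s_i$ on the $t$-th interval. A cost function $f$ on segments is extended to segmentations by

$$f(s_i|\sigma)=\sum_{t=1}^{k} f(s_i|\sigma[t]).$$

PROBLEM 1 (Clustered segmentation [3]). *The input is a $d$-dimensional sequence $S$ and integers $k$ and $c$. Find $c$ distinct $k$-segmentations $\sigma_1,\ldots,\sigma_c$ for which the cost*

$$\sum_{i=1}^{d}\ \min_{1\le j\le c} f(s_i|\sigma_j)$$

*is as small as possible.*

Throughout, $f$ is the variance. In the segmentation literature this can mean either the average or the sum of the squared deviations from the segment mean. Our proofs apply to both. In either case $f$ is zero on constant segments and positive on all others. The segments $(0,1)$ and $(1,0)$ have the same cost $\alpha>0$, which is $1/4$ for the average and $1/2$ for the sum.

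### 2.1 Connections to related work

The closest work is the proof outline in the appendix of [3], which is the only earlier argument for the theorem that we know of. We take from it the choice of SET COVER and the overall correspondence: elements become dimensions, sets become locations along the sequence, and each segmentation selects one set. What we replace is the way a set is selected. In [3] a segmentation selects a set by placing a spare boundary. Here it does so by leaving a boundary out.

Problem 1 belongs to the general family studied by Kleinberg, Papadimitriou and Raghavan [5], in which several solutions are chosen and each input item uses the best of them. For another member of that family, hypercube 2-segmentation, a proof of NP-hardness was given by Feige [2]. Despite its name, that problem concerns clustering around centers and involves no division into intervals.

Showing that a fitting problem is hard by showing that exact fitting is hard is a standard approach. An early example is the work of Megiddo and Tamir on covering points by lines [6].

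### 2.2 Problem complexity

An instance of SET COVER consists of subsets $C_1,\ldots,C_m$ of $U=\{1,\ldots,d\}$ and an integer $c$ with $1\le c\le m$. It asks whether $\bigcup_{j\in J}C_j=U$ for some set $J$ of $c$ indices. Allowing at most $c$ indices makes no difference, since a cover can always be enlarged. Karp [4] proved that this problem is NP-complete.

The first sentence below is Theorem 1 of [3]. The second comes from the same proof.

THEOREM 1. *Problem 1 is NP-hard for real-valued sequences under the variance cost. Even when all values are 0 or 1, it is NP-hard to decide whether the optimal cost is zero.*

The reduction has $k=n-1$, whereas in applications $k$ is much smaller than $n$. The hardness does not depend on this choice.

COROLLARY 1. *Fix $\delta>0$, and consider Problem 1 under the variance cost, for binary sequences with $k\le n^{\delta}$. It is NP-hard to decide whether the optimal cost is zero. Consequently, unless P = NP, no polynomial-time algorithm approximates the optimal cost within any multiplicative factor.*

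Both statements are proved in the Appendix.

## 3. DISCUSSION

For an instance with $m$ sets, the construction in [3] builds each dimension from $2m+1$ alternating high and low runs. Membership in a set is recorded by perturbing a low run so that it costs exactly $\epsilon$. A segmentation has $2m+2$ segments, and it is meant to separate all the runs and use its last boundary to split one low run. Completing that outline takes three steps:

1. Prove that, for small $\epsilon$, a segmentation that fails to separate the runs is too expensive to be used.
2. Choose such an $\epsilon$, and perturbed values of that cost, with polynomially many bits.
3. Account for the savings from the spare boundaries, and compare the result with a threshold that depends on the number of perturbed runs.

These steps do not arise in our reduction. There are only $m$ segmentations, one for each set, so there are no unintended ones to exclude. The values are bits, so there is no parameter to choose. The threshold is zero.

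Both reductions let $k$ and $c$ grow with the input. At least one of them must grow unless P = NP, since there are at most $n^{(k-1)c}$ candidate solutions. We make no claim about the cases in which just one of the two is fixed.

## 4. CONCLUSIONS

For binary sequences with $k=n-1$, clustered segmentation under the variance cost is the problem of choosing $c$ sets so as to leave the fewest elements uncovered. This gives a direct proof of the theorem of Gionis, Mannila and Terzi. It also shows that, unless P = NP, a polynomial-time algorithm with a multiplicative guarantee on the cost must restrict the instances or relax the problem.

## Appendix

THEOREM 1. *Problem 1 is NP-hard for real-valued sequences under the variance cost. Even when all values are 0 or 1, it is NP-hard to decide whether the optimal cost is zero.*

PROOF. Take a SET COVER instance with sets $C_1,\ldots,C_m\subseteq U$ and integer $c$. For each $i\in U$, define a binary dimension of length $m+1$ by

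$$s_i[1]=0,\qquad s_i[j+1]=\begin{cases} s_i[j] & \text{if } i\in C_j,\\ 1-s_i[j] & \text{if } i\notin C_j,\end{cases}\qquad j=1,\ldots,m.$$

Set $k=m$ and keep the same $c$. This takes polynomial time.

The $m$-segmentations of $m+1$ positions are exactly $\tau_1,\ldots,\tau_m$, where $\tau_j$ consists of the segment $\{j,j+1\}$ and singletons. Singletons cost nothing, so $f(s_i|\tau_j)$ is the variance of the pair $(s_i[j],s_i[j+1])$. This is $0$ if $i\in C_j$, and $\alpha>0$ otherwise. Hence, for every set $J$ of $c$ indices, the solution $\{\tau_j : j\in J\}$ has cost

$$\sum_{i\in U}\ \min_{j\in J} f(s_i|\tau_j)\;=\;\alpha\,\Bigl|\,U\setminus\bigcup_{j\in J}C_j\,\Bigr|.$$

The optimal cost is therefore zero if and only if $c$ of the sets cover $U$. □

COROLLARY 1. *Fix $\delta>0$, and consider Problem 1 under the variance cost, for binary sequences with $k\le n^{\delta}$. It is NP-hard to decide whether the optimal cost is zero. Consequently, unless P = NP, no polynomial-time algorithm approximates the optimal cost within any multiplicative factor.*

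PROOF. In the construction above, replace each position by a block of $r=m^{\lceil 1/\delta\rceil}$ copies, and keep $k=m$ and $c$. The new length $n=r(m+1)$ is polynomial in $m$, and $k\le n^\delta$.

A cover still gives a solution of cost zero: apply each $\tau_j$ to blocks instead of positions. Conversely, any $m$-segmentation $\sigma$ has only $m-1$ boundaries, so for some index $j(\sigma)\in\{1,\ldots,m\}$ it has no boundary between blocks $j(\sigma)$ and $j(\sigma)+1$. If $f(s_i|\sigma)=0$, then $s_i$ has the same value on these two blocks, that is, $i\in C_{j(\sigma)}$. Thus a solution $\sigma_1,\ldots,\sigma_c$ of cost zero gives the cover $C_{j(\sigma_1)},\ldots,C_{j(\sigma_c)}$, which has at most $c$ sets.

Finally, an algorithm with a multiplicative guarantee returns cost zero exactly when the optimum is zero, so it would decide SET COVER. □
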